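# The Fastest Convergence Rate of the Orthogonal Super Greedy Algorithm for $\mu$-Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known estimates for the orthogonal super greedy algorithm (OSGA) describe the worst dictionary of a given coherence. We ask how fast it converges for the best one. Let $s\le 1+1/\mu$ atoms be selected per step, and put $p=s\mu/(1+(s-1)\mu)$. We prove that, in an infinite-dimensional Hilbert space, a Baire-typical $\mu$-coherent dictionary gives $\|f_n\|\le(1-p)^{n/2}\|f\|$ with no sparsity assumption on $f$ and no restriction on $n$. For $s\mu\le1/18$, this bound is exactly optimal among all $\mu$-coherent dictionaries as long as $(1-p)^{n/2}\ge5p$. For every $n$, it is optimal up to replacing $p$ by $p+6p^3$. We also show that the best $m$-term error can vanish identically if and only if $m\ge1/\mu$.

**Keywords:** orthogonal super greedy algorithm; coherence; geometric convergence; Lebesgue-type inequality; Baire category

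**MSC:** 41A65; 41A25; 41A46

## 1. Introduction

Greedy algorithms build sparse approximations from a redundant system a few elements at a time. In their analysis, the coherence of the system is usually a defect to be kept small. This paper measures how much can be gained from it.

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense. Fix $0<\mu<1$. We call a set of unit vectors $\mu$-coherent if $|\langle g,h\rangle|\le\mu$ for all distinct members $g,h$. A $\mu$-coherent dictionary is countably infinite. Put
$$\|x\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle x,g\rangle|,\qquad \tau(\mathcal D):=\inf_{\|x\|=1}\|x\|_{\mathcal D}.$$
We write $\sigma_m(f)$ for the distance from $f$ to the set of linear combinations of at most $m$ atoms, and $P_F$, $P_F^\perp$ for the orthogonal projections onto $F$, $F^\perp$.

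The following algorithm is due to Liu and Temlyakov [1].

**ORTHOGONAL SUPER GREEDY ALGORITHM (OSGA($s,t$))**

Let $s\in\mathbb N$, $0<t\le1$ and $f_0:=f$. For $n\ge1$:

1. Select a set $I_n$ of $s$ atoms such that
$$\min_{g\in I_n}|\langle f_{n-1},g\rangle|\ge t\sup_{g\in\mathcal D\setminus I_n}|\langle f_{n-1},g\rangle|.$$
2. Put $H_n:=\operatorname{span}(I_1\cup\dots\cup I_n)$ and $f_n:=f-P_{H_n}f$.

The case $t=1$ is OSGA($s$), and OSGA(1) is the orthogonal greedy algorithm (OGA). For $t<1$, a selection always exists. For $t=1$, existence is treated in Lemma 4.

Lebesgue-type inequalities compare $\|f_n\|$ with $\sigma_m(f)$. After the work in [2–4], Livshitz [5] proved for the OGA that
$$\|f_{2m}\|\le3\sigma_m(f)\quad\text{for }1\le m\le 1/(20\mu).\tag{1}$$
Shao, Chang, Ye, Zhang and Xing [6] gave a version for the OSGA. We quote it with the restriction on $m$ used in their proof.

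**Theorem 1** ([6])**.** *Let $\mathcal D$ have coherence $\mu\in[3/100,1/18]$. With an absolute constant $A\ge2$, OSGA($s$) satisfies $\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f)$ whenever $\epsilon>0$ and $Ams\mu\le1/18$.*

This theorem covers only the first $1/(18s\mu)$ steps. It is also unusual in requiring the coherence to be bounded *from below*. This suggests a question.

*Can non-vanishing coherence help the OSGA? More precisely, what is the fastest convergence, on the whole of $\mathcal H$, that a $\mu$-coherent dictionary can provide?*

For an orthonormal basis there is no uniform rate at all. The relevant general result is a dichotomy of Borodin and Kopecká for the pure greedy algorithm.

**Theorem 2** ([7])**.** *If $\tau(\mathcal D)>0$, the pure greedy residuals satisfy $\|f_n\|\le(1-\tau(\mathcal D)^2)^{n/2}\|f\|$. If $\tau(\mathcal D)=0$, they can tend to zero arbitrarily slowly.*

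A $\mu$-coherent set that cannot be enlarged has $\tau(\mathcal D)\ge\mu$. Temlyakov [8] used this fact to construct coverings. It yields the rate $(1-\mu^2)^{n/2}$, which is the best previous answer known to us. We show that the true gain per step is not $\mu^2$ but
$$p:=\frac{s\mu}{1+(s-1)\mu}.$$

Let $\mathfrak X_\mu$ be the set of sequences $(g_j)_{j\ge1}$ of unit vectors with $|\langle g_i,g_j\rangle|\le\mu$ for $i\ne j$. It is closed in the product $\mathcal H^{\mathbb N}$, and hence completely metrizable. A property is *typical* if it holds on a dense $G_\delta$ set.

**Theorem 3.** *A typical $\mathcal D\in\mathfrak X_\mu$ is a dictionary of coherence exactly $\mu$ with the following property. For all $s\le1+1/\mu$, $0<t\le1$ and $f\in\mathcal H$, every run of OSGA($s,t$) satisfies*
$$\|f_n\|^2\le(1-t^2p)\|f_{n-1}\|^2,\qquad n\ge1.$$

To state the converse, let $E_n(\mathcal D,s)$ be the supremum of $\|f_n\|/\|f\|$ over all $f\neq0$ and all $n$-step runs of OSGA($s$).

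**Theorem 4.** *Let $\mathcal D$ be any $\mu$-coherent dictionary.*

*(a) If $s\mu<1$, then $E_1(\mathcal D,s)\ge(1-p)^{1/2}$.*

*(b) If $s\mu\le1/18$, then*
$$E_n(\mathcal D,s)\ge(1-p)^{n/2}\quad\text{whenever }(1-p)^{n/2}\ge5p,$$
$$E_n(\mathcal D,s)\ge(1-p-6p^3)^{n/2}\quad\text{for all }n.$$

*(c) If $\mu\le1/18$ and $s\mu\le1/2$, then $E_n(\mathcal D,s)\ge(1-1.6s\mu)^{n/2}$ for all $n$.*

Thus, in case (a) and in the first range of (b),
$$\min_{\mathcal D}E_n(\mathcal D,s)=\Big(\frac{1-\mu}{1+(s-1)\mu}\Big)^{n/2},\tag{2}$$
and a single typical dictionary attains all these minima. The best $m$-term error behaves quite differently.

**Theorem 5.** *If $m\ge1/\mu$, then for a typical $\mathcal D\in\mathfrak X_\mu$ we have $\sigma_m(f)=0$ for every $f\in\mathcal H$. If $m<1/\mu$, no $\mu$-coherent dictionary has this property.*

**Remark 1.**

1. For $s\mu\le1/18$, equality (2) covers all $n\le2/(s\mu)$, since $p\le s\mu$ and $(1-p)^{1/p}\ge(17/18)^{18}>5/18$. This is 36 times the range of Theorem 1.
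2. For a typical dictionary, every Lebesgue-type inequality continues geometrically. For example, (1) becomes $\|f_n\|\le3(1-\mu)^{(n-2m)/2}\sigma_m(f)$ for all $n\ge2m$. Since $\sigma_m(f)\le\|f\|$, Theorem 4 also bounds from below the Lebesgue constants of every individual dictionary.
3. Temlyakov and Zheltov [4] constructed one sparse element on which the OGA fails. By Theorem 5, for a typical dictionary and $m\ge1/\mu$, a Lebesgue-type inequality fails at every $f\notin\operatorname{span}\mathcal D$, for every method that uses finitely many atoms.
4. The case $s=n=1$ gives $\max_{\mathcal D}\tau(\mathcal D)=\sqrt\mu$. This is a spherical counterpart of the value $\sqrt2$ of the simultaneous packing and covering constant of $\ell_2$; see Swanepoel [9]. The device of inserting points along fresh orthogonal directions, used in Lemma 2, comes from Klee [10] and [9].

Section 2 contains six lemmas. Section 3 proves Theorems 3–5, without using any of the results quoted above. Section 4 evaluates the bounds in an example, and Section 5 describes what remains open.

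## 2. Preliminary Lemmas

For an infinite $\mu$-coherent set $\mathcal D=\{g_j\}$, let $W$ be the set of weak limits of sequences of distinct atoms, and put
$$\lambda(x):=\limsup_{j\to\infty}|\langle x,g_j\rangle|.$$
Both $\lambda$ and $\|\cdot\|_{\mathcal D}$ are seminorms, and $\lambda(x)\le\|x\|_{\mathcal D}\le\|x\|$. The first lemma is a weak-limit form of the classical Rankin–Johnson packing bound.

**Lemma 1.** *The set $W$ is nonempty, and each $u\in W$ satisfies $\|u\|_{\mathcal D}\le\mu$ and $\|u\|^2\le\mu$. Hence $\lambda(x)\le\sqrt\mu\|x\|$. Moreover, let $S\subset\mathcal H$ be finite and $\varepsilon>0$. For all atoms $h$ outside a finite set, there is $u\in W$ with $|\langle h-u,x\rangle|\le\varepsilon$ for all $x\in S$.*

**Proof.** If distinct atoms $h_j$ tend weakly to $u$, then $|\langle u,g\rangle|=\lim|\langle h_j,g\rangle|\le\mu$ for every atom $g$. Therefore $\|u\|^2=\lim\langle u,h_j\rangle\le\mu$. The other claims follow because every infinite set of atoms contains a weakly convergent sequence of distinct atoms. $\square$

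**Lemma 2.** *A typical $\mathcal D\in\mathfrak X_\mu$ satisfies*
$$\mu|\langle f,x\rangle|\le\lambda(f)\,\|x\|_{\mathcal D}\qquad\text{for all }f,x\in\mathcal H.\tag{3}$$

**Proof.** Fix a countable dense set $\Omega\subset\mathcal H$. For $u,f\in\Omega$ with $\|u\|<1$ and $k\in\mathbb N$, consider the sequences in $\mathfrak X_\mu$ for which
$$|\langle u,g_j\rangle|>\mu\ \text{ for some }j,\qquad\text{or}\qquad|\langle g_j-u,f\rangle|<1/k\ \text{ for some }j>k.$$
They form an open set. To see that it is dense, take an admissible initial segment $g_1,\dots,g_N$ with $N\ge k$. If the first alternative fails for all $j\le N$, append
$$g_{N+1}:=u+(1-\|u\|^2)^{1/2}e,$$
where $e$ is a unit vector orthogonal to $u,f,g_1,\dots,g_N$. The segment remains admissible and satisfies the second alternative. In either case, complete it by orthonormal vectors orthogonal to it.

Let $\mathcal D$ lie in all these countably many sets. If $u,f\in\Omega$, $\|u\|<1$ and $\|u\|_{\mathcal D}\le\mu$, then
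$$|\langle u,f\rangle|\le\lambda(f).\tag{4}$$
By continuity, (4) extends to all $f$ and all $u$ with $\|u\|<1$ and $\|u\|_{\mathcal D}<\mu$. By scaling, it extends to $\|u\|\le1$ and $\|u\|_{\mathcal D}\le\mu$.

Taking $f=u$ gives $\|u\|^2\le\mu<1$ for every such $u$. So no unit vector has $\|u\|_{\mathcal D}\le\mu$; that is, $\|x\|_{\mathcal D}>\mu\|x\|$ for $x\ne0$. We may therefore apply (4) to $u=\mu x/\|x\|_{\mathcal D}$, which gives (3). $\square$

Inequality (3) forces the largest coefficients of every element to carry a fixed share of its energy.

**Lemma 3.** *Assume (3). Let $f\in\mathcal H$ and $d_g:=|\langle f,g\rangle|$. If $d\ge0$ and $J:=\{g:d_g>d\}$ is finite, then*
$$\mu\|f\|^2\le d^2+\frac{\mu}{1+\mu}\sum_{g\in J}(d_g^2-d^2).$$

**Proof.** Changing the signs of atoms, assume $d_g=\langle f,g\rangle$. Put
$$b_g:=\frac{d_g-d}{1+\mu}\quad(g\in J),\qquad B:=\sum_{g\in J}b_g,\qquad x:=f-\sum_{g\in J}b_gg.$$
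For $h\notin J$ we have $|\langle x,h\rangle|\le d+\mu B$. For $h\in J$ we have $d_h-b_h=d+\mu b_h$, so
$$|\langle x,h\rangle|\le d+\mu b_h+\mu(B-b_h)=d+\mu B.$$
Since $J$ is finite, $\lambda(f)\le d$. By (3),
$$\mu\|f\|^2=\mu\langle f,x\rangle+\mu\sum_{g\in J}b_gd_g\le d^2+\mu\sum_{g\in J}b_g(d+d_g).\qquad\square$$

Next we show that the exact algorithm can be run on most elements.

**Lemma 4.** *Let $\mathcal D$ be any $\mu$-coherent dictionary with $\mu<1/2$. For a typical $f\in\mathcal H$, OSGA($s$) has runs of every finite length.*

**Proof.** Suppose that fixed sets $I_1,\dots,I_{n-1}$ are admissible selections for all $f$ in a nonempty open set $V$. By induction and Baire's theorem, it suffices to find a set $I_n$ admissible on a nonempty open subset of $V$.

Put $Q:=P_{H_{n-1}}^\perp$ and take $f\in V$. Call an atom $g$ *high* if $|\langle Qf,g\rangle|>\lambda(Qf)$, and suppose that fewer than $s$ atoms are high. Choose a weakly convergent sequence of distinct atoms $h_j$ with $|\langle Qf,h_j\rangle|\to\lambda(Qf)$. By Lemma 1, $\lim\|Qh_j\|^2\ge1-\mu>\mu$.

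Replacing $f$ by $f\pm\delta Qh_j$, with the appropriate sign, raises $|\langle Qf,h_j\rangle|$ by $\delta\|Qh_j\|^2$. It raises $\lambda(Qf)$ by at most $\delta\sqrt\mu\|Qh_j\|$. For small $\delta$ and then large $j$, we stay in $V$, keep the old high atoms and gain a new one.

Thus some $f\in V$ has at least $s$ high atoms. On a small ball about this $f$, the $s$ largest coefficients are attained within a fixed finite set of atoms. The ball is therefore covered by finitely many closed sets, on each of which one selection is admissible. One of them has an interior point in the ball. $\square$

The last two lemmas prepare the lower bounds. In them, $\mathcal D$ is any $\mu$-coherent dictionary.

**Lemma 5.** *There are $u^j\in W$, $z\in\mathcal H$ and $\nu\ge0$ such that*
$$u^j\to z\ \text{weakly},\qquad\|u^j-z\|^2\to\nu,\tag{5}$$
*and such that, for each $\varepsilon>0$, some finite-dimensional subspace $F\ni z$ satisfies*
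$$\|P_F^\perp u\|^2\le\nu+\varepsilon\quad\text{for all }u\in W.\tag{6}$$

**Proof.** Take increasing finite-dimensional subspaces $F_j$ with dense union. The numbers $\nu_j:=\sup_{u\in W}\|P_{F_j}^\perp u\|^2$ decrease to a limit $\nu$. Choose $u^j\in W$ with $\|P_{F_j}^\perp u^j\|^2\to\nu$, and pass to a subsequence with a weak limit $z$. Then
$$\|u^j-z\|\ge\|P_{F_j}^\perp u^j\|-\|P_{F_j}^\perp z\|\to\sqrt\nu.$$
For fixed $k$ we have $P_{F_k}(u^j-z)\to0$, so $\limsup_j\|u^j-z\|\le\sqrt{\nu_k}+\|P_{F_k}^\perp z\|$. Letting $k\to\infty$ proves (5). For (6), take $F=F_k+\mathbb Rz$ with $k$ large. $\square$

Whenever a sequence in $W$ satisfies (5), we put $\zeta:=\|z\|^2$. Then $\|u^j\|^2\to\zeta+\nu$, so
$$\zeta+\nu\le\mu,\qquad\|z\|_{\mathcal D}\le\mu.$$
The next lemma is a gliding hump argument, of the kind familiar from Banach space theory.

**Lemma 6.** *Let $(u^j)\subset W$ satisfy (5), let $F\ni z$ be finite-dimensional, and let $n,s,N\in\mathbb N$. There are $u_k\in W$, distinct atoms $g_{k,i}$ ($k\le n$, $i\le s$) and orthonormal vectors $x_1,\dots,x_N$ with the following properties. Put $a_k:=u_k-z$ and $e_{k,i}:=g_{k,i}-u_k$, and let $\xi_0,\dots,\xi_T$ be the list*
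$$z;\quad a_1,e_{1,1},\dots,e_{1,s};\quad\dots;\quad a_n,e_{n,1},\dots,e_{n,s};\quad x_1,\dots,x_N.$$

*(i) The quantities $\|P_F\xi_j\|$ ($j\ge1$), $|\langle\xi_i,\xi_j\rangle|$ ($i\neq j$), $|\|a_k\|^2-\nu|$ and $|\|e_{k,i}\|^2-(1-\zeta-\nu)|$ are at most $1/N$.*

*(ii) For every atom $h$, there are a critical index $j_0\in\{0,\dots,T+1\}$ and $u\in W$ such that*
$$|\langle h-u,\xi_j\rangle|\le1/N\quad(j<j_0),\qquad|\langle h,\xi_j\rangle|\le1/N\quad(j>j_0).$$

**Proof.** We choose the vectors in the listed order. Once $\xi_0,\dots,\xi_j$ are chosen, let $\mathcal E_j$ be the set of atoms $h$ for which no $u\in W$ satisfies $|\langle h-u,\xi_i\rangle|\le1/N$ for all $i\le j$. These sets increase with $j$, and they are finite by Lemma 1.

Each new vector is taken from a weakly null sequence:

- $a_k$ from $(u^j-z)$;
- $e_{k,i}$ from $(h_j-u_k)$, where distinct atoms $h_j$ tend weakly to $u_k$, so that $\|h_j-u_k\|^2\to1-\|u_k\|^2$;
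- $x_i$ from a fixed orthonormal sequence.

By going far enough along the sequence, we obtain (i), avoid repeating an atom, and ensure that $|\langle h,\xi_{j+1}\rangle|\le1/N$ for all $h\in\mathcal E_j$. For (ii), let $j_0$ be the first index with $h\in\mathcal E_{j_0}$, or $T+1$ if there is none. $\square$

## 3. Proofs of Theorems 3–5

**Proof of Theorem 3.** Let $\mathcal D$ satisfy (3). Taking $x=f$ gives $\|f\|_{\mathcal D}\ge\sqrt\mu\|f\|$, so $\mathcal D$ is a dictionary. Taking $x=f=g\in\mathcal D$ gives $\lambda(g)\ge\mu$, so its coherence is exactly $\mu$.

Apply Lemma 3 to $f_{n-1}$ with $d:=\sup_{g\notin I_n}d_g$. Then $J\subset I_n$. Since $s\mu\le1+\mu$,
$$s\mu\|f_{n-1}\|^2\le sd^2+\sum_{g\in J}(d_g^2-d^2)=\sum_{g\in I_n}\max(d,d_g)^2\le t^{-2}\sum_{g\in I_n}d_g^2.$$
Let $P$ be the projection onto $\operatorname{span}I_n$. The Gram matrix of $I_n$ has norm at most $1+(s-1)\mu$, so
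$$\|Pf_{n-1}\|^2\ge\frac{\sum_{g\in I_n}d_g^2}{1+(s-1)\mu}\ge t^2p\|f_{n-1}\|^2.$$
Finally, $\|f_n\|\le\|f_{n-1}-Pf_{n-1}\|$. $\square$

**Proof of Theorem 4.** Given $\kappa\in(p,1)$, we construct an element on which each step should remove the fraction $\kappa$ of the remaining energy. We then find values of $\kappa$ for which the algorithm must follow this run.

*Step 1. The element.* Fix a sequence in $W$ satisfying (5), and apply Lemma 6 for each $N$. The sequence and the subspaces $F=F(N)$ will be specified later. All limits refer to $N\to\infty$, and all $o(1)$ terms are uniform over atoms.

The vectors below have bounded coefficients in the list $(\xi_j)$, and their coefficients on the orthonormal vectors $x_i$ are $O(N^{-1/2})$. Hence the errors in Lemma 6 sum to $o(1)$. In particular, up to $o(1)$, we may compute as if the $\xi_j$ were orthogonal.

Put
$$\omega:=\frac\mu p=\mu+\frac{1-\mu}s,\qquad\beta:=\nu+\frac{1-\zeta-\nu}{s}.$$
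Since $\zeta+\nu\le\mu$,
$$\beta\ge\omega-(\mu-\nu)\ge\omega-\mu,\qquad\frac{\beta}{\beta+\zeta}\ge1-p.\tag{7}$$

Let $G_k:=\{g_{k,1},\dots,g_{k,s}\}$. Its mean is $w_k=z+y_k$, where $y_k:=a_k+s^{-1}\sum_ie_{k,i}$. Define
$$\theta_k:=\frac{\beta}{\beta+(k-1)\zeta},\qquad\beta_k:=\beta+\zeta\theta_k,$$
$$v_k:=w_k-\frac{\zeta\theta_k}\beta\sum_{j<k}w_j=\theta_kz+y_k-\frac{\zeta\theta_k}\beta\sum_{j<k}y_j.$$
We have $\langle z,g_{k,i}\rangle\to\zeta$ and $\langle y_j,g_{k,i}\rangle\to\beta\delta_{jk}$. Therefore
$$\langle v_j,g_{k,i}\rangle\to\begin{cases}0,&k<j,\\ \beta_j,&k=j,\\ \zeta\theta_j,&k>j,\end{cases}\qquad\langle v_j,v_k\rangle\to\beta_j\delta_{jk}.\tag{8}$$

Now set
$$c_k:=\Big(\frac{\kappa(1-\kappa)^{k-1}}{\beta_k}\Big)^{1/2},\qquad r:=\frac{(1-\kappa)^{n/2}}{\sqrt N}\sum_{i=1}^Nx_i,\qquad\Phi_l:=\sum_{k=l}^n(-1)^kc_kv_k+r,$$
and take $f:=\Phi_1$. By (8), $\|\Phi_l\|\to L_l:=(1-\kappa)^{(l-1)/2}$ for $1\le l\le n+1$. By (7), $c_{k+1}^2/c_k^2\le(1-\kappa)/(1-p)<1$, so the $c_k$ strictly decrease.

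*Step 2. Reduction to the outside atoms.* Suppose that $G_1,\dots,G_{l-1}$ have been selected. Then $f-\Phi_l\in H_{l-1}$. The inner products of $\Phi_l$ with the selected atoms tend to zero, and the Gram matrix of these atoms has a limit bounded below by $(1-\mu)\mathrm{Id}$. Thus
$$f_{l-1}=\Phi_l+o(1).\tag{9}$$
By (8), $|\langle\Phi_l,g_{l,i}\rangle|\to c_l\beta_l=L_l\sqrt{\kappa\beta_l}$. For $k>l$, the bound for alternating sums gives
$$\lim|\langle\Phi_l,g_{k,i}\rangle|=\Big|(-1)^kc_k\beta+\zeta\sum_{j=l}^k(-1)^jc_j\theta_j\Big|\le c_k\beta+\zeta c_l\theta_l<c_l\beta_l.$$

Call an atom *outside* if it belongs to no $G_k$. It remains to prove that, for each $l\le n$,
$$\limsup_{N\to\infty}\ \sup_{h\text{ outside}}\ \frac{|\langle\Phi_l,h\rangle|}{c_l\beta_l}<1.\tag{10}$$
Indeed, for large $N$ the algorithm must then select $G_1,\dots,G_n$, with no ties to break. Hence (9) with $l=n+1$ gives $E_n(\mathcal D,s)\ge(1-\kappa)^{n/2}$.

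*Step 3. Splitting at the critical index.* Put $A_k:=\sum_{j=k}^n(-1)^jc_j\theta_j$ and $A_{n+1}:=0$. Then $0\le(-1)^kA_k\le c_k$, and
$$\Phi_l=A_lz+\sum_{k=1}^nB_ky_k+r,\qquad B_k=\begin{cases}-(\zeta/\beta)A_l,&k<l,\\(-1)^kc_k-(\zeta/\beta)A_{k+1},&k\ge l.\end{cases}\tag{11}$$
By (7),
$$|B_k|\le\frac{c_{\max(k,l)}}{1-p}\quad\text{for all }k,\qquad|B_k|\ge c_k\quad\text{for }k\ge l.\tag{12}$$

Regard (11) as an expansion in the list $(\xi_j)$. For an outside atom $h$, take $j_0$ and $u$ from Lemma 6. Let $\Psi$ be the part of the expansion with indices $j<j_0$. Let $\gamma$ be the inner product of $h$ with the term of index $j_0$, or zero if $j_0=T+1$. Then
$$\langle\Phi_l,h\rangle=\langle\Psi,u\rangle+\gamma+o(1),\qquad\|\Psi\|\le L_l+o(1).\tag{13}$$
There are three possibilities.

- If $j_0=0$, then $\Psi=0$ and $|\gamma|\le\mu c_l$.
- If $j_0$ is in block $k$, that is, it indexes $a_k$ or some $e_{k,i}$, then $|\langle h,\xi_{j_0}\rangle|\le2\mu$. So $|\gamma|\le2\mu|B_k|$ for $a_k$, and $|\gamma|\le2\mu|B_k|/s$ for $e_{k,i}$.
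- If $j_0$ lies beyond the $n$ blocks, then $\gamma=o(1)$.

*Step 4. Proof of (a).* Here $n=1$. Put $M:=\sup_{u\in W}\|u\|^2\le\mu$ and $b(x):=x+(1-x)/s$. The function $x/b(x)$ increases and equals $p$ at $x=\mu$, so $\kappa b(M)>M$. Choose $z\in W$ with $\kappa b(\zeta)>M$, and use the constant sequence $u^j=z$ with $F=\mathbb Rz$. Then $\beta_1=b(\zeta)\ge1/s>\mu$ and $f=-c_1w_1+r$.

If $j_0$ is zero or lies in the block, then $\langle r,h\rangle=o(1)$, so $|\langle f,h\rangle|\le\mu c_1+o(1)$. Otherwise (13) gives $|\langle f,h\rangle|\le\sqrt M+o(1)$. Both $\mu c_1$ and $\sqrt M$ are smaller than $c_1\beta_1=\sqrt{\kappa b(\zeta)}$. This proves (10), and we let $\kappa\downarrow p$.

In (b) and (c) we have $\beta_l\ge(1-\mu)/s>\mu$. So atoms with $j_0=0$ satisfy the bound in (10), and we assume from now on that $j_0\ge1$.

*Step 5. Proof of (b).* Here $p\le1/18$. Use the sequence of Lemma 5, with $F$ satisfying (6) for $\varepsilon=1/N$. Write $\Psi=A_lz+\psi$, and note that $P_F\psi=o(1)$.

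If $j_0$ is in block $k$, put $k':=\max(k,l)$ and $X:=(1-\kappa)^{(k'-l)/2}$. If it lies beyond the blocks, put $X:=0$. In the first case, $\psi$ omits $r$ and all blocks after $k'$. By (7) and (12), the limiting squared norm of these omitted terms is
$$\beta\sum_{j>k'}B_j^2+(1-\kappa)^n\ge(1-p)(1-\kappa)^{k'}.$$
In both cases, therefore,
$$\|\psi\|\le L_lY+o(1),\qquad Y:=\big(1-(1-p)(1-\kappa)X^2\big)^{1/2}.\tag{14}$$
In the first case we also have $c_{k'}/(c_l\beta_l)=X/\sqrt{\beta_{k'}\beta_l}\le X/(\omega-\mu)$. So in both cases
$$\frac{|\gamma|}{c_l\beta_l}\le\frac{2pX}{(1-p)^2}+o(1).\tag{15}$$

Put $\Delta:=\max(\|P_Fu\|^2,\mu-\nu)$, so that $\zeta\le\Delta\le\mu$. From $z\in F$, $\|u\|^2\le\mu$, (6) and (7), we get
$$|\langle z,u\rangle|\le\Delta,\qquad\|P_F^\perp u\|^2\le\mu-\Delta+1/N,\qquad\beta_l\ge\omega-\Delta.$$
Together with (14), these give
$$\frac{|\langle\Psi,u\rangle|}{c_l\beta_l}\le Y\sqrt{\frac{\mu-\Delta}{\kappa(\omega-\Delta)}}+\frac{\Delta}{\omega-\Delta}+o(1).$$
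Let $Z:=Y\sqrt{p/\kappa}$ and $\delta:=\dfrac{(1-p)\Delta}{p(\omega-\Delta)}\in[0,1]$. Since $\mu=p\omega$, the sum of the two main terms equals
$$Z\sqrt{1-\delta}+\frac{p\delta}{1-p}\le\Big(1-\frac\delta2\Big)Z+\frac\delta2\cdot\frac{2p}{1-p}\le\max\Big(Z,\frac{2p}{1-p}\Big).$$
Now $\frac{2p}{1-p}+\frac{2p}{(1-p)^2}<1$. By (13) and (15), inequality (10) therefore follows once
$$\sqrt{\frac p\kappa}\,\sqrt{1-(1-p)(1-\kappa)X^2}+\frac{2pX}{(1-p)^2}<1\tag{16}$$
holds for the finitely many values $X=0$ and $X=(1-\kappa)^{j/2}$, $0\le j<n$.

Suppose first that $(1-p)^{n/2}\ge5p$. For $X=0$, (16) holds whenever $\kappa>p$. At $\kappa=p$, each of the other values satisfies
$$X\ge\frac{5p}{(1-p)^{1/2}}>\frac{4p}{(1-p)^4},$$
because $(17/18)^{7/2}>4/5$. The left side of (16) is then at most
$$1-\frac{(1-p)^2X^2}{2}+\frac{2pX}{(1-p)^2}<1.$$
By continuity, (16) holds for all $\kappa$ slightly larger than $p$. Letting $\kappa\downarrow p$ proves the first claim.

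For arbitrary $n$, take $\kappa=p+6p^3$. By the Cauchy–Schwarz inequality, the square of the left side of (16) is at most
$$\frac p\kappa+\frac{4p^2}{(1-p)^5(1-\kappa)}\le1-5.8p^2+\frac{4p^2}{0.7}<1.$$
This proves the second claim.

*Step 6. Proof of (c).* Take $\kappa=1.6s\mu$, any constant sequence $u^j=z\in W$, and $F=\mathbb Rz$. Then all $a_k$ vanish. By (12), (13) and $\beta_l\ge(1-\mu)/s$, the left side of (10) is at most
$$\sqrt{\frac{s\mu}{\kappa(1-\mu)}}+\frac{2\mu}{(1-\mu)(1-p)}\le\sqrt{\frac{18}{1.6\cdot17}}+\frac2{17}\cdot\frac{26}{17}<1.$$
Here we used $(1-p)^{-1}=1+s\mu/(1-\mu)\le26/17$. $\square$

**Proof of Theorem 5.** Let $m\ge1/\mu$, so that $m\ge2$. For a unit vector $f$ and $k\in\mathbb N$, the set of $\mathcal D\in\mathfrak X_\mu$ with $\sigma_m(f)<1/k$ is open. We show that it is dense.

Given an admissible initial segment, choose unit vectors $v_1,\dots,v_m$ orthogonal to it and to $f$, with $\langle v_i,v_j\rangle=-1/(m-1)$ for $i\ne j$. Their sum is zero. Append the atoms
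$$h_i:=\mu f+\sqrt{1-\mu^2}\,v_i,\qquad1\le i\le m.$$
Their inner products with the old atoms have modulus at most $\mu$. Their mutual inner products equal $\mu^2-(1-\mu^2)/(m-1)$, which lies in $[-\mu,\mu]$ because $m\ge1/\mu$. Since $\sum_ih_i=m\mu f$, density follows.

Intersect these sets over all $k$ and over a countable dense set of unit vectors $f$. As $\sigma_m$ is homogeneous and 1-Lipschitz, it vanishes identically for every $\mathcal D$ in the intersection.

Now let $m\mu<1$. Take distinct atoms $h_0,\dots,h_m$ and $f:=\sum_{j=0}^m\delta^jh_j$, where $0<\delta<1$. Let $v$ be a combination of at most $m$ atoms. Subtracting coefficients, write $f-v=\sum_gb_gg$, and put $b:=\max|b_g|$. If $h_j$ is the first of our atoms not used by $v$, then
$$b\ge\delta^j\ge\delta^m,\qquad\sum_g|b_g|\le mb+\frac{b}{1-\delta}.$$
Taking the inner product with an atom for which $|b_g|=b$ gives
$$\|f-v\|\ge b\Big(1-m\mu-\frac{\mu\delta}{1-\delta}\Big).$$
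For small $\delta$, this shows that $\sigma_m(f)>0$. $\square$

## 4. Numerical Illustration

The following values are computed from Theorems 3 and 4 and involve no simulation. Let $\mu=0.01$, and let $n^*$ be the least $n$ for which some $\mu$-coherent dictionary has $E_n(\mathcal D,s)\le10^{-3}$.

| $s$ | $p$ | Equality (2) holds for | Bounds on $n^*$ |
|---|---|---|---|
| 1 | 0.0100 | $n\le596$ | $1374\le n^*\le1375$ |
| 2 | 0.0198 | $n\le231$ | $690\le n^*\le691$ |
| 5 | 0.0481 | $n\le57$ | $277\le n^*\le281$ |

The earlier bound $(1-\mu^2)^{n/2}$ requires about 138,000 steps for the same accuracy. For an orthonormal basis, no number of steps suffices.

## 5. Concluding Remarks

Non-vanishing coherence can help the OSGA. An arbitrarily small $\mu>0$ permits geometric convergence on the whole space. For $s\mu<1$, the largest fraction of the energy that one step can be guaranteed to remove is exactly $s\mu/(1+(s-1)\mu)$, and a typical dictionary attains it.

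A gain of this size depends on infinite dimension. For fixed $\mu\le1/2$ and large $d$, a $\mu$-coherent dictionary in $\mathbb R^d$ has at most $\exp(Cd\mu^2\ln(2/\mu))$ atoms [8, (4.1)]. Testing against a random unit vector then gives $\tau(\mathcal D)^2\le C'\mu^2\ln(2/\mu)$, in place of $\mu$.

Two questions remain open. We have not proved (2) once $(1-p)^{n/2}<5p$; there, for $s\mu\le1/18$, the optimal gain per step is located only between $p$ and $p+6p^3$. We have also not determined the optimal rate for step sizes $s>1+1/\mu$.
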